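# A Short Proof of Joint-Coding Optimality under Limited Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Chen and Khisti (2026) proved that, for a $K$-order Markov source with a positive distribution, sequential coding with a delay of $K$ frames attains the joint-coding rate-distortion function at all sufficiently small distortions. Their proof builds two layers of auxiliary variables, establishes tightness of the Shannon lower bound, and makes the layers compatible through matrix perturbation estimates. We give a direct proof with one layer. Each encoder quantizes its window with a prescribed backward channel, and the product of the encoder kernels telescopes. The only lemma follows at once from the existence and uniqueness of stationary distributions of finite Markov chains. The argument proves the whole theorem on a larger explicit distortion region, and each encoder needs only one earlier auxiliary variable.

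## 1 Introduction

A joint encoder sees an entire sequence of frames before it sends anything, whereas a sequential encoder may look only a few frames ahead. It is natural to ask when this restriction costs no rate.

Ma and Ishwar (2007) showed that a delay of $K$ frames is enough for $K$-order Gauss-Markov sources at small distortion. Cai, Chen and Khisti (2026, Theorem 3.7) proved the corresponding result for all positive finite-alphabet $K$-order Markov sources, in an architecture they call *Graph Factored Sequential Coding* (GFSC). However, their argument is indirect. One family of auxiliaries makes the frames conditionally independent, a second attains the Shannon lower bound, and a further construction joins the two.

In this note, we write down the encoders directly. Given the earlier auxiliaries, the current window has a known positive distribution. Such a distribution is a possible output of every sufficiently clean channel, so the encoder may prescribe its backward channel. On the current frame, we copy that channel from an optimal joint reconstruction. On the lookahead frames, we leave enough noise to repeat the step at the next stage. This has three consequences.

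1. The Markov conditions hold by construction, and optimality follows from one telescoping product and subadditivity of entropy.
2. The proof needs no marginal rate-distortion problem, no second layer of auxiliaries, and no estimate on a matrix inverse.
3. The encoder memory falls from $K$ auxiliaries to one, and each distortion threshold grows by a factor of more than $2L$, where $L$ is the number of frames.

## 2 Preliminaries

### 2.1 Joint coding

Let $\mathbf X=(X_1,\dots,X_L)$ have probability mass function (pmf) $p$ on finite alphabets $\mathcal X_\ell$ with $|\mathcal X_\ell|\ge2$. We also use $p$ for its marginals and conditionals, and write $X_a^b\triangleq(X_a,\dots,X_b)$ and $X^b\triangleq X_1^b$. Each distortion function $d_\ell:\mathcal X_\ell\times\mathcal X_\ell\to[0,\infty)$ vanishes exactly on the diagonal.

The joint-coding (JC) rate-distortion function is

$$
R^{\mathrm{JC}}(\mathbf D)\triangleq\min\big\{I(\mathbf X;\hat{\mathbf X}):\ \mathbb E[d_\ell(X_\ell,\hat X_\ell)]\le D_\ell,\ 1\le\ell\le L\big\}. \tag{1}
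$$

The minimum is attained, by compactness and continuity.

### 2.2 Delayed sequential coding

Fix a delay $1\le K<L$. Put $n\triangleq L-K$ and $\mathcal C_\ell\triangleq\{\ell,\dots,\min\{\ell+K,L\}\}$. In GFSC-$K$, encoder $\ell$ sees the window $X_{\mathcal C_\ell}$ and the earlier messages. We use the single-letter formulation of Cai, Chen and Khisti.

**Definition 2.1 (Information sum-rate).** Auxiliaries $\mathbf U=(U_1,\dots,U_L)$ are *admissible for* $\mathbf D$ if, for every $\ell$,

$$
U_\ell\to(X_{\mathcal C_\ell},U^{\ell-1})\to\mathbf X, \tag{2}
$$

and some function $\hat X_\ell=g_\ell(U^\ell)$ satisfies $\mathbb E[d_\ell(X_\ell,\hat X_\ell)]\le D_\ell$. The information sum-rate $R^{\mathrm{GFSC}}_{K,\mathrm{sum}}(\mathbf D)$ is the infimum of $\sum_\ell I(X_{\mathcal C_\ell};U_\ell\mid U^{\ell-1})$ over admissible $\mathbf U$.

By (2) and the chain rule, every admissible $\mathbf U$ satisfies

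$$
\sum_{\ell=1}^L I(X_{\mathcal C_\ell};U_\ell\mid U^{\ell-1})=\sum_{\ell=1}^L I(\mathbf X;U_\ell\mid U^{\ell-1})=I(\mathbf X;\mathbf U). \tag{3}
$$

## 3 Sequential Coding with Prescribed Backward Channels

### 3.1 Markov sources

**Definition 3.1 (Positive $K$-order Markov source).** The source $\mathbf X$ is *$K$-order Markov* if $X_\ell\to X_{\ell+1}^{\ell+K}\to X_{\ell+K+1}^L$ for all $\ell<n$. It is *positive* if $p_{\min}\triangleq\min_{\mathbf x}p(\mathbf x)>0$.

The windows $\mathcal C_1,\dots,\mathcal C_n$ are the maximal cliques of the associated Markov network. Write $S_j\triangleq X_{j+1}^{j+K}$ for the lookahead at stage $j\le n$, and $\mathcal S_j$ for its alphabet. Thus

$$
X_{\mathcal C_j}=(X_j,S_j)=(S_{j-1},X_{j+K}).
$$

For $2\le j\le n$, the pmf $p(x^{j-1}\mid x_j^L)=\prod_{i<j}p(x_i\mid s_i)$ depends on $x_j^L$ only through $s_{j-1}$. Hence $X^{j-1}\to S_{j-1}\to X_j^L$, which gives the clique factorization

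$$
p(x^{j+K})=\prod_{i=1}^j\psi_i(x_{\mathcal C_i}),\qquad 1\le j\le n, \tag{4}
$$

where $\psi_1(x_{\mathcal C_1})\triangleq p(x^{K+1})$ and $\psi_i(x_{\mathcal C_i})\triangleq p(x_{i+K}\mid s_{i-1})$ for $i\ge2$.

### 3.2 Joint-coding optimality

Let $p_{\ell,\min}\triangleq\min_x\Pr\{X_\ell=x\}$ and $d_{\ell,\min}\triangleq\min_{x\ne w}d_\ell(x,w)$. Define

$$
\epsilon_\ell\triangleq\tfrac12\,d_{\ell,\min}\,p_{\ell,\min}\,p_{\min}>0,\qquad
\mathcal D_\epsilon\triangleq\{\mathbf D:0<D_\ell\le\epsilon_\ell,\ 1\le\ell\le L\}.
$$

**Theorem 3.2 (JC optimality).** *Let $\mathbf X$ be a positive $K$-order Markov source and let $\mathbf D\in\mathcal D_\epsilon$. There are admissible auxiliaries $\mathbf U$, with $U_j$ taking values in the alphabet of the clique $X_{\mathcal C_j}$ for $j\le n$, such that:*

1. $U_\ell\to\big(X_{\mathcal C_\ell},\,U_{\max\{1,\ell-K\}}^{\min\{\ell,L-K\}}\big)\to\mathbf X$ *for every $\ell$.*
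2. $R^{\mathrm{GFSC}}_{K,\mathrm{sum}}(\mathbf D)=I(\mathbf X;\mathbf U)=R^{\mathrm{JC}}(\mathbf D)$.

*Moreover, with $U_0$ a constant, the first assertion holds in the stronger form*

$$
U_\ell\to\big(X_{\mathcal C_\ell},\,U_{\min\{\ell-1,n\}}\big)\to(\mathbf X,U^{\ell-1}). \tag{5}
$$

The proof is given in Appendix A.

**Remark 3.1 (Relation to the original statement).** Assertions 1 and 2 are those of Theorem 3.7 of Cai, Chen and Khisti, which claims them for some positive thresholds. The thresholds in their proof are at most

$$
\frac{d_{\ell,\min}\,p_{\ell,\min}\,\tau}{2L+\tau}<\frac{\epsilon_\ell}{2L},\qquad \tau=\frac{p_{\min}}{2+p_{\min}},
$$

so $\mathcal D_\epsilon$ contains their region. For $\ell\le n$, the middle term of assertion 1 includes $U_\ell$ itself. The chain (5) does not, and says that each auxiliary is generated from its own window and a single earlier auxiliary.

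**Remark 3.2 (Comparison of the proofs).** The original proof (their Appendix B.2) rests on four lemmas:

- a decomposition of the clique factors through Kronecker products of noise channels, with a spectral estimate;
- Neumann-series bounds for inverse test channels;
- achievability of the Shannon lower bound;
- a factorization that places the optimal reconstructions between the source and the clique auxiliaries.

The two layers are then regrouped into GFSC stages. In our proof, the reconstruction is a coordinate of the clique auxiliary, so there are no layers to reconcile. We compare the construction directly with a minimizer of (1), so we never have to evaluate $R^{\mathrm{JC}}$.

## 4 Related work

**Delayed sequential coding.** The theorem is due to Cai, Chen and Khisti (2026). We keep their use of clique-valued auxiliaries, and their idea of realizing a positive distribution as the output of a nearly noiseless channel. Ma and Ishwar (2007) treat Gauss-Markov sources and also report the phenomenon for Bernoulli-Markov sources under Hamming distortion. Prescribing a backward channel at each stage is the mechanism of the idealized predictive coder in their Corollary 1.3. Our encoders are a discrete counterpart that acts on overlapping windows. Absorbing memory and delay into windows is a standard device in real-time coding; see, for example, Nayyar and Teneketzis (2009).

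**Markov sources at small distortion.** The optimality of product backward channels for finite-alphabet Markov sources at small distortion goes back to Gray (1970, 1971). Our entropy comparison uses the same subadditivity as the Shannon lower bound. What this note adds is a choice of window channels that generates a product backward channel sequentially, by cancellation.

## 5 Conclusion

Joint-coding optimality with delay $K$ comes from one local step, repeated along the sequence. Each encoder gives the current frame an optimal backward channel and the lookahead a provisional one. Each provisional channel cancels at the next stage, and only the optimal channels remain. Appendix B records the scope of the argument.

## Appendix A. Proof of joint-coding optimality

Besides basic properties of entropy, we use one textbook fact: every finite Markov chain has a stationary distribution, and it is unique if the chain is irreducible.

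**Lemma A.1 (Prescribed output).** *Let $\mu$ be a pmf on a finite set, and let $B(x\mid u)$ be a channel from that set to itself. Suppose that $B(x\mid u)\le\mu(x)$ whenever $x\ne u$. Then some input pmf $\nu$ has output $B\nu=\mu$. If all these inequalities are strict, $\nu$ is unique.*

*Proof.* Put $P(x\mid u)\triangleq\mathbf 1\{x=u\}-B(x\mid u)+\mu(x)$. These numbers are nonnegative and sum to one over $x$, so $P$ is a Markov transition matrix. For every pmf $\nu$ we have $P\nu=\nu-B\nu+\mu$. Thus $B\nu=\mu$ exactly when $\nu$ is stationary for $P$. If the inequalities are strict, all off-diagonal entries of $P$ are positive, so $P$ is irreducible. ∎

*Proof of Theorem 3.2.*

**Step 1. Backward channels.** Let $\mathbf Y$ be a reconstruction attaining the minimum in (1). Then

$$
\Pr\{X_\ell\ne Y_\ell\}\le D_\ell/d_{\ell,\min}\le\tfrac12\,p_{\ell,\min}\,p_{\min},
$$

so $\Pr\{Y_\ell=w\}\ge p_{\ell,\min}-\Pr\{X_\ell\ne Y_\ell\}>\tfrac12p_{\ell,\min}$ for every $w$. Dividing these two bounds shows that $T_\ell(x\mid w)\triangleq\Pr\{X_\ell=x\mid Y_\ell=w\}$ satisfies

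$$
T_\ell(x\mid w)<p_{\min}\qquad\text{for }x\ne w. \tag{6}
$$

For $1\le j\le n$, let

$$
\eta_j(s_j)\triangleq\min_{x^j}p(x^j,s_j),\qquad\text{so that}\qquad p_{\min}\le\eta_j(s_j)\le p(s_j).
$$

In particular, $\sum_s\eta_j(s)\le1$. We may therefore define channels on the lookahead alphabets by

$$
\begin{aligned}
N_j(s\mid v)&\triangleq\eta_j(s)+\Big(1-\sum_{s'}\eta_j(s')\Big)\mathbf 1\{s=v\},&&1\le j<n,\\
N_n(s_n\mid v_n)&\triangleq\prod_{\ell=n+1}^LT_\ell(x_\ell\mid w_\ell),&&v_n=(w_{n+1},\dots,w_L).
\end{aligned}
$$

We also set $N_0\equiv1$.

**Step 2. Encoders.** Fix $j\le n$ and write $u_j=(w_j,v_j)\in\mathcal X_j\times\mathcal S_j$. For each $u_{j-1}$, consider the following channel and pmf on the clique alphabet:

$$
\begin{aligned}
B_j(x_{\mathcal C_j}\mid u_j)&\triangleq T_j(x_j\mid w_j)\,N_j(s_j\mid v_j),\\
\mu_j(x_{\mathcal C_j}\mid u_{j-1})&\triangleq N_{j-1}(s_{j-1}\mid v_{j-1})\,\psi_j(x_{\mathcal C_j}).
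\end{aligned}
$$

If $x_{\mathcal C_j}\ne u_j$, then $x_j\ne w_j$ or $s_j\ne v_j$. By (6) and the definition of $N_j$, the corresponding factor of $B_j$ is at most $\eta_j(s_j)$. Hence $B_j(x_{\mathcal C_j}\mid u_j)\le\eta_j(s_j)$.

On the other hand, $\mu_1=p(x_1,s_1)\ge\eta_1(s_1)$, and for $j\ge2$ the factorization (4) gives

$$
\mu_j(x_{\mathcal C_j}\mid u_{j-1})\ge\eta_{j-1}(s_{j-1})\,\psi_j(x_{\mathcal C_j})=\min_{x^{j-1}}p(x^{j+K})\ge\eta_j(s_j).
$$

Lemma A.1 thus provides an input pmf $\nu_j(\cdot\mid u_{j-1})$ for $B_j$ with output $\mu_j(\cdot\mid u_{j-1})$. Bayes' rule turns it into an encoder kernel:

$$
e_j(u_j\mid x_{\mathcal C_j},u_{j-1})\triangleq
\frac{\nu_j(u_j\mid u_{j-1})\,T_j(x_j\mid w_j)}{\psi_j(x_{\mathcal C_j})}\cdot
\frac{N_j(s_j\mid v_j)}{N_{j-1}(s_{j-1}\mid v_{j-1})}. \tag{7}
$$

Starting from $\mathbf X\sim p$, draw $U_j=(W_j,V_j)$ from $e_j$ for $j=1,\dots,n$ in turn, with fresh randomness each time. Write $V_n=(W_{n+1},\dots,W_L)$ and set $U_\ell\triangleq W_\ell$ for $\ell>n$. Decoder $\ell$ outputs $W_\ell$, which is a function of $U_\ell$.

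The chain (5) holds by construction. It remains true when components of $U^\ell$ are added to its middle term. This gives both (2) and assertion 1.

**Step 3. Achievability.** Multiply the kernels (7) by $p(\mathbf x)=\prod_j\psi_j(x_{\mathcal C_j})$. The factors $\psi_j$ cancel, and the ratios $N_j/N_{j-1}$ telescope to $N_n$. We obtain

$$
\Pr\{\mathbf X=\mathbf x,\,U^n=u^n\}=\prod_{j=1}^n\nu_j(u_j\mid u_{j-1})\ \prod_{\ell=1}^LT_\ell(x_\ell\mid w_\ell). \tag{8}
$$

Thus, given $\mathbf U$, the frames are independent and $X_\ell$ has pmf $T_\ell(\cdot\mid W_\ell)$.

In particular, the pmfs of $W_\ell$ and $Y_\ell$ are two inputs to $T_\ell$ with the same output $p_{X_\ell}$. Since $p_{X_\ell}\ge p_{\min}$, they coincide by (6) and the uniqueness in Lemma A.1. So $(X_\ell,W_\ell)$ has the same law as $(X_\ell,Y_\ell)$. The distortion constraints therefore hold, and $\mathbf U$ is admissible. Moreover,

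$$
H(\mathbf X\mid\mathbf U)=\sum_{\ell=1}^LH(X_\ell\mid W_\ell)=\sum_{\ell=1}^LH(X_\ell\mid Y_\ell)\ge H(\mathbf X\mid\mathbf Y).
$$

Together with (3), this yields

$$
R^{\mathrm{GFSC}}_{K,\mathrm{sum}}(\mathbf D)\le I(\mathbf X;\mathbf U)\le I(\mathbf X;\mathbf Y)=R^{\mathrm{JC}}(\mathbf D).
$$

**Step 4. Converse.** For any admissible $\mathbf U'$, the reconstruction $\hat{\mathbf X}$ is a function of $\mathbf U'$ and is feasible in (1). By (3), the sum-rate equals $I(\mathbf X;\mathbf U')\ge I(\mathbf X;\hat{\mathbf X})\ge R^{\mathrm{JC}}(\mathbf D)$. This proves assertion 2. ∎

## Appendix B. Limitations

The thresholds $\epsilon_\ell$ are sufficient but are not claimed to be sharp. Like those of the original proof, they decay exponentially in $L$ through $p_{\min}$. The one-shot coding bounds and the Gauss-Markov theorem of Cai, Chen and Khisti are separate results, which we neither use nor reprove.
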